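# The Largest Eigenvalue of Generalized Toeplitz and Hankel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $N\times N$ real symmetric matrix whose $(i,j)$ entry is $a_{\alpha i\mp\beta j}$ for $i\le j$. Here $\alpha\ne\beta$ are positive integers, and the $a_t$ are i.i.d. with mean 0, variance 1 and finite moments. Swanson, Miller, Tor and Winsor showed that the eigenvalues, divided by $\sqrt N$, have a limiting distribution, which approaches the semicircle as $d=\max(\alpha,\beta)/\gcd(\alpha,\beta)$ grows. We ask how large $d$ must be for the largest eigenvalue to reach the edge of the semicircle. For any dependence of $\alpha\neq\beta$ on $N$, we prove that the largest normalized eigenvalue is asymptotic in probability to the larger of 2 and the upper $1/N$-quantile of the limiting distribution. We then estimate the tails of these distributions. It follows that the largest eigenvalue tends to 2 when $d\ge 10^4\log N$, and that outliers occur when $d\le c\log N$ for a small constant $c$. When $d=o(\log N)$ and the slope converges, the largest eigenvalue is asymptotic to a variational constant times $\sqrt{(\log N)/d}$.

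## 1. Introduction

### 1.1. Background

A Wigner matrix and a random Toeplitz matrix behave very differently at the edge of the spectrum. After division by $\sqrt N$, the largest eigenvalue of the first tends to 2. The second has a limiting distribution with unbounded support [BDJ, HM]. Its largest eigenvalue has order $\sqrt{\log N}$ by a theorem of Meckes [M], and Sen and Virág [SV] found the exact constant.

Swanson, Miller, Tor and Winsor [SMTW] introduced a family that connects the two. Their generalized Toeplitz and Hankel matrices are constant along lines of a chosen rational slope in the upper triangle, and are completed by symmetry. The limiting distributions tend to the semicircle as the slope steepens, and the proof in [SMTW] lets a coefficient of the link function grow with $N$ at an arbitrary rate. We ask what rate is needed for the *edge* of the spectrum to be that of the semicircle, and where the largest eigenvalue lies for slower rates.

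The best earlier information that we know of comes from general concentration inequalities. Let $d$ be the larger coefficient, after common factors are removed. The results of Bandeira, Boedihardjo and van Handel [BBvH] give the edge 2 when $d\gg(\log N)^3$. For Gaussian entries, a recent inequality of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [BKNPW, Theorem 1.5] bounds the expected norm by $2+O(\sqrt{(\log N)/d})$. This gives the edge 2 when $d/\log N\to\infty$.

We show that this error term disappears altogether once $d/\log N$ exceeds an absolute constant, and we find the exact asymptotics when $d/\log N\to0$. The first conclusion depends on the particular pattern. A block diagonal matrix with independent GOE blocks of size $C\log N$ has parameters of the same order in those inequalities, yet it has outliers for every $C$, by the large deviation principle of [BDG]. The closest known analogue is the transition for sparse matrices with independent entries, found by Alt, Ducatez and Knowles [ADK] and by Tikhomirov and Youssef [TY].

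### 1.2. Notation

#### 1.2.1. The ensembles

Let $(a_t)_{t\in\mathbb Z}$ be i.i.d. real random variables with a fixed law of mean 0, variance 1 and finite moments. For positive integers $\alpha\ne\beta$, let $A_N$ be the symmetric matrix with entries $a_{L(i,j)}$ for $1\le i\le j\le N$. The link function is $L(i,j)=\alpha i-\beta j$ in the Toeplitz case and $L(i,j)=\alpha i+\beta j$ in the Hankel case. Put
$$d=\frac{\max(\alpha,\beta)}{\gcd(\alpha,\beta)},\qquad b=\pm\frac{\min(\alpha,\beta)}{\gcd(\alpha,\beta)},$$
with the plus sign in the Toeplitz case. After relabeling the inputs, and reversing the order of the indices if necessary, we may assume
$$L(i,j)=dj-bi\quad(i\le j),\qquad 0<|b|<d,\qquad \gcd(b,d)=1.$$

#### 1.2.2. Limiting distributions

For fixed $b,d$, the spectral measure of $A_N/\sqrt N$ converges, together with its expected moments, to a measure $\mu=\mu_{b,d}$. This measure does not depend on the input law or on the main diagonal. Since no input occurs more than twice in a row,
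$$\int x^{2p}\,d\mu\le 2^p(2p-1)!!\le(4p)^p.\tag{1.1}$$
These are the only results that we use from [SMTW]. Set
$$\bar\mu(\lambda)=\mu((\lambda,\infty)),\qquad q_N=\inf\{\lambda\ge2:\ \bar\mu(\lambda)\le 1/N\}.$$

For $|\rho|\le1$ define
$$K(\rho)=\sup\iint_{0<x<y<1}f(x)\,g(y)\,h(y-\rho x)\,dx\,dy,\tag{1.2}$$
where $f,g,h$ range over real unit vectors in $L^2(\mathbb R)$. Cauchy–Schwarz gives $K\le1$, and normalized indicator functions give $K\ge1/\sqrt8$. Concentrating $g=h$ near 1 shows that $K(0)=1$.

#### 1.2.3. Gaussian tools

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean, operator and Hilbert–Schmidt norms. The compression of a matrix $Y$ to a subspace $V$ is $Y_V$. Constants $c,C$ are absolute unless a subscript indicates otherwise. The $\gamma_t$ are independent standard Gaussians.

**(G1)** If $F$ is an $l$-Lipschitz function of $\gamma$, then $\operatorname{Var}F\le l^2$ and $\mathbb P(F>\mathbb EF+s)\le e^{-s^2/2l^2}$. If $\mathbb P(F>x)\le\frac12$, then Gaussian isoperimetry gives
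$$\mathbb P(F>x+s)\le e^{-s^2/2l^2}\,\mathbb P(F>x).$$
See [Le].

**(G2)** Let $Y=W+\sum_t\gamma_tB_t$ have Hermitian coefficients, and put $\eta(Z)=\sum_tB_tZB_t$. Suppose $\|\eta(I)\|\le\sigma^2$ and $\|\sum_t z_tB_t\|_2\le v|z|$ for all $z$. If $n\ge\max(2,\dim V)$ and $Z\succ0$, then
$$\mathbb E\lambda_{\max}(Y_V)\le\lambda_{\max}\big(W+Z^{-1}+\eta(Z)\big)+C(\sigma v)^{1/2}(\log n)^{3/4}.$$
If $W=0$, then $\mathbb E\|Y_V\|$ is at most $2\sigma$ plus the same error. This is [BBvH, Theorem 2.1] combined with Lehner's formula [BBvH, Lemma 2.4], since the free model of $Y_V$ is a compression of that of $Y$.

**(G3)** Let $E_k$ be matrices of size at most $n$, where $n\ge 2$, with $\sum\|E_k\|^2\le4$. Every subset of the Euclidean unit ball contains a $\delta$-net of size at most $n^{C/\delta^2}$ for the seminorm $x\mapsto\|\sum x_kE_k\|$. This is the dual Sudakov inequality [LT, §3.3] combined with the noncommutative Khintchine inequality.

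### 1.3. Results

The measure $\mu_{b,d}$ is defined by sending $N\to\infty$ with the slope fixed. Our first theorem says that it locates the largest eigenvalue even when the slope moves with $N$.

**Theorem 1.1 (Location of the Largest Eigenvalue).** *Let $\alpha\ne\beta$ depend on $N$ in any way, and compute $q_N$ from the corresponding $\mu_{b,d}$. Then*
$$\frac{\lambda_{\max}(A_N)}{q_N\sqrt N}\to1\quad\text{in probability.}$$

**Theorem 1.2 (Tails of the Limiting Distributions).** *The following hold for both ensembles with $\alpha\neq\beta$.*

1. *For all $\lambda\ge2$ we have $\bar\mu(\lambda)\ge e^{-Cd\lambda^2}$. In particular, $\mu$ has unbounded support.*
2. *Along any sequence of parameters with $\lambda\to\infty$ and $b/d\to\rho$, with $d$ fixed or not,*
$$\log\bar\mu(\lambda)\sim-\frac{d\lambda^2}{K(\rho)^2}.$$
3. *For every $\lambda>2$ there is $d_0(\lambda)$ such that $\bar\mu(\lambda)\le e^{-d/10^4}$ whenever $d\ge d_0(\lambda)$.*

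The rate in part 3 does not deteriorate as $\lambda\downarrow2$. This is why outliers vanish at a finite value of $d/\log N$.

**Theorem 1.3 (The Logarithmic Transition).** *Let $\alpha\ne\beta$ depend on $N$.*

1. *If $d\ge10^4\log N$, then $\lambda_{\max}(A_N)/\sqrt N\to2$ in probability.*
2. *There is $c>0$ such that, if $d\le c\log N$, then $\mathbb P(\lambda_{\max}(A_N)>3\sqrt N)\to1$.*
3. *If $d=o(\log N)$ and $b/d\to\rho$, in particular if $\alpha,\beta$ are fixed, then*
$$\frac{\lambda_{\max}(A_N)}{\sqrt{(N\log N)/d}}\to K(\rho)\quad\text{in probability.}$$

Replacing $a_t$ by $-a_t$ gives the same statements for $-\lambda_{\min}(A_N)$, and hence for $\|A_N\|$. We do not determine the best constant in part 1.

In §2 we show that the matrices are nearly sparse in the Fourier basis, the basis used for Toeplitz matrices in [SV]. In §3 we prove that outliers come from small sets of frequencies, and we compare such sets for different $N$. We prove Theorem 1.2 in §4, and Theorems 1.1 and 1.3 in §5. Open questions are in §6.

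## 2. Linear Link Functions

Assume $N\ge d$, and let $\triangle=\{(i,j):1\le i<j\le N\}$. For a complex sequence $z$ put
$$U(z)_{ij}=N^{-1/2}z_{dj-bi}\,\mathbf 1_{i<j},\qquad X(z)=U(z)+U(z)^T=\sum_tz_tB_t.$$
Until §5.3 we study the Gaussian matrices $U=U(\gamma)$ and $X=X(\gamma)$. We write $\eta(Y)=\mathbb EXYX$ and $\sigma^2=1+6/d$. The number of eigenvalues of $X$ above $\lambda$ is $\mathcal N(\lambda)$.

Each level set of $dj-bi$ in $\triangle$ is a run of consecutive terms of a progression with step $(d,b)$. It has at most $N/d+1$ points, with at most one in each row and column. There are at most $2dN$ level sets. It follows that
$$(\mathbb EU^TYU)_{j,j+bk}=\frac1N\sum_iY_{i,i+dk},\qquad(\mathbb EUYU^T)_{i,i+dk}=\frac1N\sum_jY_{j,j+bk}.\tag{2.1}$$
The sums are restricted by $(i,j),(i+dk,j+bk)\in\triangle$, and all other entries vanish.

Let $\|Y\|_S$ be the largest absolute row or column sum of $Y$, so that $\|Y\|\le\|Y\|_S$.

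**Lemma 2.1 (Covariance Bounds).** *We have*
$$\|U(z)\|_2^2\le\Big(\frac1d+\frac1N\Big)|z|^2,\qquad\|X(z)\|_2^2\le\frac4d|z|^2,\qquad\|B_t\|\le\frac2{\sqrt N}.$$
*Moreover, $\|\mathbb EUYU\|_S\le3\|Y\|_S/d$ and $\|\eta(I)\|\le\sigma^2$.*

*Proof.* The first three bounds follow from the description of the level sets. The $(i,j)$ entry of $\mathbb EUYU$ is at most $N^{-1}\sum_{|k|<N/d}|Y_{j-bk,i+dk}|$ in absolute value, which gives the fourth. The last follows because $\mathbb E(UU^T+U^TU)=(1-1/N)I$. ∎

In particular, $\|X_V\|$ and $\lambda_{\max}((X+W)_V)$ are $2/\sqrt d$-Lipschitz in $\gamma$.

Write $e(x)=e^{2\pi ix}$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. Put $\phi_\theta=N^{-1/2}(e(j\theta))_{j\le N}$ and $\hat Y(\theta,\vartheta)=\langle\phi_\theta,Y\phi_\vartheta\rangle$. The $\phi_\theta$ with $\theta\in\mathbb T_N=N^{-1}\mathbb Z/\mathbb Z$ form an orthonormal basis.

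For $\ell\ge1$ define a graph $G_\ell$ on $\mathbb T_N$ by
$$\theta\to\vartheta\quad\Longleftrightarrow\quad\|d\theta-b\vartheta\|_{\mathbb T}\le\ell d/N.$$
Write $\theta\sim\vartheta$ if $\theta\to\vartheta$ or $\vartheta\to\theta$. Each vertex has at most $6\ell d$ neighbors.

**Lemma 2.2 (Sparsity in Frequency).** *For all $z$,*
$$\sum_{\theta\not\to\vartheta}|\widehat{U(z)}(\theta,\vartheta)|^2+\sum_{\theta\not\sim\vartheta}|\widehat{X(z)}(\theta,\vartheta)|^2\le\frac{C|z|^2}{\ell d}.\tag{2.2}$$
*For each fixed $\vartheta$,*
$$\sum_{\theta:\ \theta\not\sim\vartheta}\mathbb E|\hat X(\theta,\vartheta)|^2\le C/\ell.\tag{2.3}$$

*Proof.* Let $S$ be the cyclic shift. Translation by $k(d,b)$ preserves each level set except at its ends, so
$$S^{kd}U(z)S^{-kb}-U(z)=S^{kd}U'S^{-kb}-U''.$$
Here $U'$ and $U''$ retain at most $k$ entries of $U(z)$ from each level set. Each has squared Hilbert–Schmidt norm at most $k|z|^2/N$. For $z=\gamma$, the entries in a row or column are independent. Hence $\mathbb E|U'\phi_\vartheta|^2\le2dk/N$, and the same holds for $U''$ and for the transposes.

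In the Fourier basis, the left side has entries $\big(e(-k(d\theta-b\vartheta))-1\big)\widehat{U(z)}(\theta,\vartheta)$. Average over $0\le k<\lceil N/(\ell d)\rceil$. When $\theta\not\to\vartheta$, the average of the exponentials has modulus at most $\frac12$. Since $k\le N/(\ell d)$, the bounds for $U$ and its adjoint follow. They imply the bounds for $X(z)=U(z)+U(\bar z)^*$. ∎

## 3. Local Compressions

### 3.1. Outliers Are Local

**Proposition 3.1 (Localization).** *For $0<\epsilon<\frac14$ there are $R\in\mathbb N$ and $D_0$, depending only on $\epsilon$, with the following property. Let $N\ge d$, $\lambda\ge2\sigma$ and $D=d\lambda^2\ge D_0$. Let $\Theta_\theta$ be the ball of radius $R$ about $\theta$ in $G_{D^R}$, with directions ignored, and let $V_\theta=\operatorname{span}\{\phi_\vartheta:\vartheta\in\Theta_\theta\}$. Then*
$$\mathbb E\,\mathcal N((1+3\epsilon)\lambda)\le C_\epsilon D\sum_{\theta\in\mathbb T_N}\Big(\mathbb P(\|X_{V_\theta}\|>\lambda)+e^{-D/\epsilon}\Big).$$

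The proof splits multiplication by $X$ into creation and annihilation parts, as in [BKNPW]. Step 3 refines the computation in [BKNPW, Proposition 1.3] by recording which frequencies contribute.

*Proof.* Put $\lambda_k=(1+k\epsilon)\lambda$ and $\omega=e^{-D/\epsilon}$. Let $\Pi$ be the spectral projection of $X$ for $[\lambda_1,\infty)$. Constants $\ell$ and $\delta$, depending only on $\epsilon$, will be chosen in Step 3. Let $Q_\theta$ be the projection onto the span of the Fourier vectors adjacent to $\theta$ in $G_\ell$.

*Step 1: a local criterion.* We claim that, for suitable $R$ and $D_0$,
$$\mathbb P(\|Q_\theta\Pi\|>\delta)\le\mathbb P(\|X_{V_\theta}\|>\lambda)+\omega.\tag{3.1}$$
Choose $r$ with $(1+\epsilon)^{-r}\le\delta/2$. Let $P_0=Q_\theta$. Obtain $P_{k+1}$ from $P_k$ by adding all neighbors in $G_{\ell_k}$, where $\ell_k=D^2\operatorname{rank}P_k$. The ranks of $P_0,\dots,P_r$ are bounded by a power of $D$ that depends only on $r$. So their ranges lie in $V_\theta$ if $R$ is large.

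By (2.3), $\mathbb E\|(I-P_{k+1})XP_k\|_2^2\le C/D^2$. By (G1), all $r$ of these norms are at most $D^{-1/4}$, except with probability $re^{-cD^{3/2}}\le\omega$. If also $\|X_{V_\theta}\|\le\lambda$, then
$$\lambda_1\|\Pi P_k\|\le\|\Pi XP_k\|\le\lambda\|\Pi P_{k+1}\|+D^{-1/4}.$$
Iteration gives $\|\Pi P_0\|\le\delta/2+D^{-1/4}/\epsilon\le\delta$. This proves (3.1).

*Step 2: outliers force a large crossing term.* Let $\kappa=2d\lambda/\epsilon^2$. Since $\kappa\epsilon\lambda>\log(1+1/\omega)$, there is a smooth nondecreasing $F$ with
$$F=0\ \text{on }(-\infty,\lambda_2],\qquad F=1\ \text{on }[\lambda_3,\infty),\qquad F'\le\kappa(F+\omega).$$
Write $\partial_t=\partial/\partial\gamma_t$, and put
$$\Psi=F(X),\quad m_0=\mathbb E\operatorname{Tr}\Psi^2,\quad m_1=\mathbb E\operatorname{Tr}X\Psi^2,\quad\mathcal E=\mathbb E\sum_t\|\partial_t\Psi\|_2^2.$$
Then $m_1\ge\lambda_2m_0$ and $m_0\ge\mathbb E\mathcal N(\lambda_3)$.

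In an eigenbasis of $X$, the matrix $\partial_t\Psi$ is the entrywise product of $B_t$ with the divided differences $F[x,x']$ at the eigenvalues. Let $F_1(x)=\int_{-\infty}^x(F')^2$. Cauchy–Schwarz gives $F[x,x']^2\le F_1[x,x']$, and the bound on $F'$ gives $F_1\le\kappa(F^2+\omega^2)$. Gaussian integration by parts and $\mathbb E\operatorname{Tr}|X|\le N$ now yield
$$\mathcal E\le\mathbb E\operatorname{Tr}XF_1(X)\le\kappa(m_1+N\omega^2).\tag{3.2}$$

Let $\Xi=\sum_t(\gamma_t-\partial_t)B_t\Psi$. Integration by parts also gives
$$\mathbb E\langle\Psi,\Xi\rangle=\frac{m_1}2,\qquad\mathbb E\|\Xi\|_2^2=\mathbb E\sum_t\|B_t\Psi\|_2^2+\mathcal C,$$
where
$$\mathcal C=\mathbb E\sum_{s,t}\langle B_s\partial_t\Psi,B_t\partial_s\Psi\rangle.$$
By Cauchy–Schwarz, $m_1^2/4\le m_0(\sigma^2m_0+\mathcal C)$. Since $m_1\ge\lambda_2m_0$ and $\sigma\le\lambda/2$,
$$\mathcal C\ge\frac{m_1}4\Big(\lambda_2-\frac{\lambda^2}{\lambda_2}\Big)\ge\frac{\epsilon\lambda m_1}2.\tag{3.3}$$

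*Step 3: the crossing term is local.* In this step $i,j,k,l$ range over $\mathbb T_N$. Put $Y_{ij}=\sum_s\overline{\hat B_s(i,j)}\,\partial_s\Psi$. Expanding in the Fourier basis gives
$$\mathcal C=\mathbb E\sum_{i,j,k,l}\hat Y_{ij}(k,l)\,\overline{\hat Y_{ik}(j,l)}.$$
For fixed $k,l$ we have $\hat Y_{ij}(k,l)=\widehat{X(z)}(j,i)$, where $z_s=\widehat{\partial_s\Psi}(k,l)$. Lemma 2.1 and (2.2) therefore give
$$\mathbb E\sum_{i,j}\|Y_{ij}\|_2^2\le\frac{4\mathcal E}d,\qquad\mathbb E\sum_{i\not\sim j}\|Y_{ij}\|_2^2\le\frac{C\mathcal E}{\ell d}.$$
By Cauchy–Schwarz, the terms of $\mathcal C$ with $i\not\sim j$ or $i\not\sim k$ contribute at most $C\mathcal E/(d\sqrt\ell)$. The other terms contribute at most
$$\mathbb E\sum_{i\sim j}\|Q_iY_{ij}\|_2^2\le2\,\mathbb E\sum_{i,j}\|(I-\Pi)Y_{ij}\|_2^2+2\,\mathbb E\sum_{i\sim j}\|Q_i\Pi\|^2\|Y_{ij}\|_2^2.$$

For $x<\lambda_1$ we have $0\le F[x,x']\le F(x')/(\epsilon\lambda)$. Thus the first expectation on the right is at most
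$$\frac4d\,\mathbb E\sum_s\|(I-\Pi)\partial_s\Psi\|_2^2\le\frac{4\sigma^2m_0}{\epsilon^2D}.$$
For the second, Lemma 2.1 and duality give $\sum_s|\hat B_s(i,j)|^2\le4/d$. Since $F'\le2\kappa$, it follows that $\|Y_{ij}\|_2\le8\kappa/d=16\lambda/\epsilon^2$ always. We use this bound when $\|Q_i\Pi\|>\delta$. With (3.2) and the degree bound, we obtain
$$\mathcal C\le\frac{C(\ell^{-1/2}+\delta^2)\lambda}{\epsilon^2}(m_1+N\omega^2)+\frac{Cm_0}{\epsilon^2D}+\frac{C\ell D}{\epsilon^4}\sum_i\mathbb P(\|Q_i\Pi\|>\delta).$$

Choose $\ell$ and $\delta$ so that the first coefficient is at most $\epsilon\lambda/8$. Choose $D_0$ so that the second term is at most $\epsilon\lambda m_1/8$. Comparison with (3.3), followed by (3.1), bounds $m_1$ and hence $m_0$ as claimed. ∎

For the rest of §3 we keep this notation and take $D$ large in terms of $\epsilon$. We have $\dim V_\theta\le D^{C_\epsilon}$ and $d^{-1/4}=\lambda^{1/2}D^{-1/4}$. So (G2) gives, for every $\theta$,
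$$\mathbb E\|X_{V_\theta}\|\le2\sigma+\epsilon^2\lambda.\tag{3.4}$$

### 3.2. Generic Frequencies

Let $M=e^{\sqrt D}$, which exceeds any fixed power of $D$, and assume $N\ge M^{10}$. Call $\theta$ *$N$-generic* if $\|m\theta\|_{\mathbb T}>M^3/N$ for all integers $1\le m\le M$. The other points form a set of measure at most $2M^4/N$, and at most $3M^4$ of them lie in $\mathbb T_N$.

Fix a generic $\theta\in\mathbb T_N$. For $|k|\le R$ put $n_k=d^{R+k}b^{R-k}$. These integers have distinct absolute values, because $|b|<d$.

For each $\vartheta\in\Theta_\theta$, choose a path of length at most $R$ from $\theta$ to $\vartheta$. If it has $p$ forward and $p'$ backward steps, call $k=p-p'$ the *height* of $\vartheta$. Induction along the path gives $\|d^pb^{p'}\theta-b^pd^{p'}\vartheta\|_{\mathbb T}\le D^{C_\epsilon}/N$. Multiplying by $b^{R-p}d^{R-p'}$ gives $\|n_k\theta-n_0\vartheta\|_{\mathbb T}\le D^{C_\epsilon}/N$. With real representatives, we may therefore write
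$$\vartheta=n_k\frac\theta{n_0}+\frac{m_\vartheta}{n_0}+\frac{s_\vartheta}N,\qquad m_\vartheta\in\mathbb Z,\quad|s_\vartheta|\le D^{C_\epsilon}.$$

Call a pair $(N',\xi)$ *admissible* if $N'\ge M^{10}$ and $n_0\xi$ is $N'$-generic. For such a pair define
$$\vartheta'=n_k\xi+\frac{m_\vartheta}{n_0}+\frac{s_\vartheta}{N'}.$$
The admissible pair $(N,\theta/n_0)$ returns the original frequencies.

Any combination $c_1\vartheta_1'+c_2\vartheta_2'$ with integers $|c_i|\le d$ has the form $m\xi+m'/n_0+s/N'$. Here $m,m',s$ do not depend on $(N',\xi)$, and $|m|,|s|\le D^{C_\epsilon}$. Call the combination *resonant* if $m=0$ and $n_0\mid m'$. Then:

- a resonant combination equals $s/N'$ modulo 1;
- any other combination is at distance at least $M^2/N'$ from $\mathbb Z$.

For the second statement, multiply by $n_0$ and use genericity when $m\ne0$. When $m=0$, the distance is at least $1/|n_0|-|s|/N'$.

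We apply this to the identity
$$\mathbb E\,\hat U(\theta_1,\theta_2)\overline{\hat U(\theta_3,\theta_4)}=\frac1{N^3}\sum_{(i,j,k)\in N\mathcal P}e\big(i(\theta_3-\theta_1)+j(\theta_2-\theta_4)+k(d\theta_3-b\theta_4)\big),\tag{3.5}$$
where $\mathcal P=\{(x,y,s):0<x<y\le1,\ 0<x+ds<y+bs\le1\}$ and the sum is over integer points. The set $\mathcal P$ is convex. If one of the three frequencies in (3.5) is nonresonant, summing the corresponding geometric series shows that (3.5) is $O(M^{-2})$. Products without a conjugate are covered by negating $\theta_3$ and $\theta_4$.

Define $\Lambda_N(s)=N^{-1}\mathbb E\|(X-s)_+\|_2^2$.

**Lemma 3.2 (Changing the Dimension).** *Let $N,N'\ge M^{10}$, let $\theta\in\mathbb T_N$ be $N$-generic, and let $0\le s\le D$. Then*
$$\mathbb P(\|X_{V_\theta}\|>s+1/D)\le D^{C_\epsilon}\Lambda_{N'}(s)+e^{-D^2}.$$

*Proof.* Let $X'$ be the matrix of size $N'$ with the same $b,d$. For admissible $(N',\xi)$, let $\Phi$ have the columns $\phi_{\vartheta'}\in\mathbb C^{N'}$, for $\vartheta\in\Theta_\theta$.

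When all three frequencies are resonant, (3.5) at size $N'$ is a Riemann sum. It is within $D^{C_\epsilon}/N'$ of an integral over $\mathcal P$ that does not depend on $(N',\xi)$. So the covariances of the entries of $\Phi^*X'\Phi$ and of $X_{V_\theta}$ differ by $O(M^{-2})$. The same argument for the sums $\langle\phi_{\vartheta_1'},\phi_{\vartheta_2'}\rangle$ gives $\|\Phi^*\Phi-I\|\le1/M$.

For covariance matrices we have the Powers–Størmer inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_2^2\le\operatorname{Tr}|\Sigma-\Sigma'|$. We can therefore couple the two Gaussian matrices so that
$$\mathbb E\|X_{V_\theta}-\Phi^*X'\Phi\|_2^2\le1/M.$$
By (G1), they differ in norm by at most $1/(2D)$, except with probability $\frac12e^{-D^2}$.

Suppose that they do, and that $\lambda_{\max}(X_{V_\theta})>s+1/D$. Then some unit vector $x$ has $\langle\Phi x,(X'-s)\Phi x\rangle\ge1/(3D)$. Hence $\|(X'-s)_+\Phi\|_2\ge1/(4D)$. Markov's inequality and the symmetry $X\mapsto-X$ give
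$$\mathbb P(\|X_{V_\theta}\|>s+1/D)\le32D^2\,\mathbb E\|(X'-s)_+\Phi\|_2^2+e^{-D^2}.$$

If $\xi$ is uniform on $[0,1]$, each $\vartheta'$ is uniform modulo 1. So the last expectation has average $|\Theta_\theta|\Lambda_{N'}(s)$ over $\xi$. The admissible $\xi$ have measure at least $\frac12$, and the lemma follows. ∎

**Lemma 3.3 (Variance at Generic Frequencies).** *Suppose $|\rho|\le1$, $|b/d-\rho|\le\epsilon^2$ and $N\ge M^{10}$. If $\theta\in\mathbb T_N$ is generic, every unit vector $u\in V_\theta$ satisfies*
$$\operatorname{Var}\langle u,Xu\rangle\le(1+C\epsilon)\frac{K(\rho)^2}{2d}.$$

*Proof.* We first show that, for all $v,w\in\mathbb C^N$ and all $z$,
$$|\langle v,U(z)w\rangle|\le(1+4\epsilon)K(\rho)\,d^{-1/2}\,|v||w||z|.\tag{3.6}$$
Take unit vectors, and set
$$I_x=\{i:0\le i-Nx<d\},\qquad J_y=\{j:0\le j-Ny<\epsilon N\}.$$
The map $(i,j)\mapsto t=dj-bi$ is injective on $I_x\times J_y$. Since $d/N\le\epsilon^2$, its values at matrix positions satisfy $t/(dN)-(y-\rho x)\in E$, where $E=[-2\epsilon^2,\epsilon+2\epsilon^2]$.

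Let $f(x)$, $g(y)$ and $h(s)$ be the Euclidean norms of $v$ on $I_x$, of $w$ on $J_y$, and of $z$ on $\{t:t/(dN)-s\in E\}$. By Cauchy–Schwarz,
$$\sum_{I_x\times J_y}|v_i\,z_{dj-bi}\,w_j|\le f(x)g(y)h(y-\rho x).$$
The squared $L^2$ norms of $f,g,h$ are $d/N$, $\epsilon$ and $\epsilon+4\epsilon^2$.

Each point of $\triangle$ lies in $I_x\times J_y$ for a set of $(x,y)$ of area $\epsilon d/N$. This set is contained in the triangle $-\epsilon<x<y+\epsilon\le1+\epsilon$. By scaling, the constant (1.2) for that triangle is $\sqrt{1+2\epsilon}\,K(\rho)$. Integrating over it proves (3.6).

Now decompose $u=\sum u_k$ by height, and put $\zeta_k=\langle u_k,Uu_{k+1}\rangle$. The combination $d\vartheta_1-b\vartheta_2$ can be resonant only if $\vartheta_2$ is one level higher than $\vartheta_1$. So every arrow of $G_{D^R}$ within $\Theta_\theta$ raises the height by one. By (2.2),
$$\mathbb E\Big|\langle u,Uu\rangle-\sum_k\zeta_k\Big|^2\le\frac C{D^Rd}.$$

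A sum $\vartheta_1+\vartheta_2$ is never resonant. Neither is a difference of two frequencies of different heights. By (3.5), all $\mathbb E\zeta_k\zeta_l$, and all $\mathbb E\zeta_k\bar\zeta_l$ with $k\ne l$, are therefore $O(D^{C_\epsilon}M^{-2})$. With (3.6), this gives
$$\operatorname{Var}\Big(2\operatorname{Re}\sum_k\zeta_k\Big)\le\frac{2(1+4\epsilon)^2K(\rho)^2}d\sum_k|u_k|^2|u_{k+1}|^2+\frac1M.$$
The sum is at most the product of the masses of $u$ at even and at odd heights, hence at most $\frac14$. Since $\langle u,Xu\rangle=2\operatorname{Re}\langle u,Uu\rangle$, the lemma follows. ∎

## 4. Tails of the Limiting Distributions

### 4.1. Far from the Edge

**Lemma 4.1 (Test Vectors).** *Let $f,g\in C^1[0,1]$ and $h\in C_c^1(\mathbb R)$ be real, with unit $L^2$ norms. Suppose the integral in (1.2), with $\rho=b/d$, equals $K'>0$. Then, for $\lambda\ge0$,*
$$\int(x-\lambda)_+\,d\mu\ \ge\ \frac{\mathbb E\big(K'\gamma_0/\sqrt{2d}-\lambda\big)_+}{\|f\|_\infty^2+\|g\|_\infty^2}.$$

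*Proof.* Fix an irrational $\xi$, and set
$$w_i=\frac{f(i/N)e(b\xi i)+g(i/N)e(d\xi i)}{\sqrt{2N}},\qquad z_t=\sqrt{\frac2{dN}}\,h\Big(\frac t{dN}\Big)\cos2\pi\xi t.$$
As $N\to\infty$, both $|w|$ and $|z|$ tend to 1.

Expand $\langle w,U(z)w\rangle$ into eight sums. Their phases are $e(\xi(mi+m'j))$, with $m\in\{-b,-d\}\mp b$ and $m'\in\{b,d\}\pm d$. Exactly one has $m=m'=0$, and its amplitude involves $f(i/N)g(j/N)$. It is a Riemann sum, while the other seven tend to zero by summation by parts. We find
$$\langle w,X(z)w\rangle\to K'/\sqrt{2d}.$$
So the centered Gaussian $\langle w,Xw\rangle$ has standard deviation at least $K'/\sqrt{2d}-o(1)$.

We have $\langle w,(X-\lambda)_+w\rangle\ge(\langle w,Xw\rangle-\lambda|w|^2)_+$ and
$$\int_0^1ww^*\,d\xi\preceq N^{-1}(\|f\|_\infty^2+\|g\|_\infty^2)\,I.$$
Take expectations, integrate over $\xi$, and apply Fatou's lemma. ∎

*Proof of Theorem 1.2, parts 1 and 2.* By (1.1) and Hölder's inequality,
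$$\int(x-\lambda)_+\,d\mu\le2\sqrt p\ \bar\mu(\lambda)^{1-1/(2p)}.\tag{4.1}$$
For part 1, take $f=g=1$. Since $y-bx/d$ ranges over an interval of length at most 2, we can choose $h$ with $K'\ge\frac13$. Apply Lemma 4.1 and (4.1) with $p=1$.

For the lower bound in part 2, fix smooth $f,g,h$ that nearly attain $K(\rho)$. Their integral is continuous in the slope. Apply Lemma 4.1 and (4.1) with $p$ large and fixed.

For the upper bound, (3.4) gives $\mathbb E\|X_{V_\theta}\|\le\epsilon\lambda$ once $\lambda$ is large. The Lipschitz constant of $\|X_{V_\theta}\|$ is the largest standard deviation of $\langle u,Xu\rangle$ over unit $u\in V_\theta$. For generic $\theta$, Lemma 3.3 and (G1) therefore give
$$\mathbb P(\|X_{V_\theta}\|>\lambda)\le e^{-(1-C\epsilon)D/K(\rho)^2}.$$
Divide Proposition 3.1 by $N$, and let $N\to\infty$ with $b,d,\lambda$ fixed. The nongeneric frequencies disappear, leaving
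$$\bar\mu((1+3\epsilon)\lambda)\le C_\epsilon D\big(e^{-(1-C\epsilon)D/K(\rho)^2}+e^{-D/\epsilon}\big).$$
Since $\epsilon$ is arbitrary, part 2 follows. ∎

### 4.2. Near the Edge

Concentration alone bounds $\mathbb P(\|X_V\|>2+\epsilon)$ by $e^{-c\epsilon^2d}$. We now remove $\epsilon$ from the exponent.

**Proposition 4.2 (Cost of Leaving the Edge).** *Let $\epsilon>0$ and $A\ge1$. If $d\ge d_0(\epsilon,A)$ and $N\ge d^2$, then every subspace $V\subset\mathbb C^N$ with $\dim V\le d^A$ satisfies*
$$\mathbb P(\|X_V\|>2+\epsilon)\le e^{-d/9800}.$$

*Proof.* We show that a typical input can be moved a distance $\sqrt d/70$ in any direction without creating an outlier of $X_V$. Replacing $V$ by $V+\bar V$, we may test $X_V$ on real vectors only.

Fix a small $\delta>0$, and take $d\ge\delta^{-3}$. Put $n=\lceil\delta N/d\rceil$ and $c_k=(n-|k|)_+/n^2$, so that $\sum c_k=1$. Let $J_k$ be the $N\times N$ matrix with ones in the positions $(i,i+k)$.

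Let $\mathcal H$ be the set of real positive definite sequences $h$ on $\mathbb Z$ with $\sum c_kh_k^2\le1$. For $h\in\mathcal H$ define
$$T_d=\sum_kc_kh_kJ_{dk},\qquad T_b=\sum_kc_kh_kJ_{bk},\qquad W_h=T_d+T_b.$$
The sequence $(c_kh_k)$ is positive definite, and $\sum c_k|h_k|\le1$. Hence $0\preceq T_d,T_b\preceq I$.

*Step 1: the matrices $W_h$ dominate perturbations.* Let $u$ be a real unit vector, and put $r(k)=\langle u,J_ku\rangle$. Regard matrices as arrays on $\mathbb Z^2$, and let $\tau$ be translation by $(d,b)$. As in Lemma 2.2, $\|\tau^kU(z)-U(z)\|_2\le2\sqrt{\delta/d}\,|z|$ for $0\le k<n$. Also,
$$\Big\|\frac1n\sum_{k=0}^{n-1}\tau^{-k}(uu^T)\Big\|_2^2=\sum_kc_kr(dk)r(bk)\le\frac14\sum_kc_k\big(r(dk)+r(bk)\big)^2.$$
Normalize the positive definite sequence $r(dk)+r(bk)$ to obtain $h\in\mathcal H$ with $\sum c_kh_k^2=1$. The right side then equals $\frac14\langle u,W_hu\rangle^2$. Since $\|U(z)\|_2\le1.1|z|/\sqrt d$, we get
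$$|\langle u,X(z)u\rangle|\le\frac{|z|}{\sqrt d}\Big(1.1\langle u,W_hu\rangle+4\sqrt\delta\Big).$$
Thus for each $u$ there is $h\in\mathcal H$ such that, for real $z$,
$$\langle u,X(z)u\rangle\le\tfrac1{60}\langle u,W_hu\rangle+\sqrt\delta\qquad\text{whenever }|z|\le\sqrt d/70.\tag{4.2}$$

*Step 2: the action of $\eta$.* Identify a function $\psi$ on $[0,1]$ with the matrix $\operatorname{diag}(\psi(i/N))$. Write $\approx$ for equality up to $O(\delta)$ in operator norm, uniformly in $h$.

The entries of $T=T_d$ or $T_b$ vanish at distance more than $\delta N$ from the diagonal. So for fixed smooth $\psi>0$,
$$\psi T\approx\psi^{1/2}T\psi^{1/2}\succeq0.\tag{4.3}$$
We claim that, for fixed smooth $f,g$,
$$\eta(fT_d)\approx\Big(\int_0^xf\Big)T_b,\qquad\eta(gT_b)\approx\Big(\int_x^1g\Big)T_d.\tag{4.4}$$

The terms $\mathbb EUYU$ and $\mathbb EU^TYU^T$ of $\eta(Y)$ are negligible by Lemma 2.1. For $|k|<n$, the ranges of summation in (2.1) differ from $\{i:i<j\}$ and $\{j:j>i\}$ by $O(\delta N)$ points. So $\mathbb EU^T(fT_d)U$ and $\mathbb EU(gT_b)U^T$ give the right sides of (4.4), up to $O(\delta)$ in $\|\cdot\|_S$.

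Two terms remain.

- In $\mathbb EU^T(gT_b)U$, the coefficient $c_{k'}h_{k'}$ occurs only when $bk'=dk$. This forces $d\mid k'$, which leaves at most $2n/d+1$ values of $k'$.
- In $\mathbb EU(fT_d)U^T$, it occurs only when $dk'=bk$ with $|k|<N/d$. This forces $d\mid k$, which leaves at most $3N/d^2$ values.

In each case the surviving $c_{k'}$ sum to at most $3/(\delta d)\le3\delta^2$. By Cauchy–Schwarz, the surviving $c_{k'}|h_{k'}|$ sum to $O(\delta)$. This proves (4.4).

*Step 3: adding $W_h/60$ does not move the edge.* Take $f(x)=3-2x$ and $g(x)=1+2x$, and put
$$H=f^{1/2}T_df^{1/2}+g^{1/2}T_bg^{1/2},\qquad Z=I+H/20.$$
Since $0\preceq H\preceq f+g=4I$, we have $Z^{-1}\preceq I-H/24$. By (4.3) and (4.4),
$$\frac{W_h}{60}-\frac H{24}+\frac{\eta(H)}{20}\approx-\frac{p(x)T_b+p(1-x)T_d}{20},\qquad p(x)=\Big(x-\frac23\Big)^2+\frac1{18}.$$
As $p>0$, another application of (4.3) gives
$$W_h/60+Z^{-1}+\eta(Z)\preceq(2+C\delta)I.$$
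By (G2) and (G1), for each $h$ and all large $d$,
$$\lambda_{\max}\big((X+W_h/60)_V\big)\le2+C\delta\tag{4.5}$$
except with probability $e^{-\delta^2d/8}$.

*Step 4: isoperimetry.* Apply (G3) with $E_k=\sqrt{c_k}\,(J_{dk}+J_{bk})_V$ and $x_k=\sqrt{c_k}\,h_k$. The matrices $(W_h)_V$ have a $\delta$-net of size polynomial in $d$. After enlarging $C$, the closed set $\mathcal G$ of inputs for which (4.5) holds for all $h\in\mathcal H$ therefore has probability at least $\frac12$.

By (4.2), every input within distance $\sqrt d/70$ of $\mathcal G$ has $\lambda_{\max}(X_V)\le2+C\sqrt\delta$. By (G1), applied to the distance from $\mathcal G$, the remaining inputs have probability at most $\frac12e^{-d/9800}$. Choose $\delta$ with $C\sqrt\delta\le\epsilon$, and use the symmetry $X\mapsto-X$. ∎

*Proof of Theorem 1.2, part 3.* Combine Proposition 4.2 with Proposition 3.1 at the level $2+\epsilon$, for small $\epsilon$. For each $\lambda>2$ this gives
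$$\mathbb E\mathcal N(\lambda)\le Ne^{-d/9900}\qquad\text{for }d\ge d_0(\lambda),\ N\ge d^2.\tag{4.6}$$
Divide by $N$ and let $N\to\infty$. ∎

## 5. Convergence

We now prove Theorem 1.1, passing to subsequences freely. When $d\ge N$, the entries above the diagonal are independent. Their joint law then does not depend on $(b,d)$, so in estimating the matrix we may assume $d\le N$.

### 5.1. Gaussian Entries, Steep Slopes

We first note that
$$d\to\infty\quad\Longrightarrow\quad\lambda_{\max}(X)\ge2-o(1)\ \text{ in probability.}\tag{5.1}$$
Indeed, the $B_t$ have nonnegative entries, and $\eta(I)\ge(1-1/N)I$ entrywise. Keeping only the noncrossing pairings in Wick's formula gives
$$\mathbb E\|X\|^{2p}\ge\frac1N\mathbb E\operatorname{Tr}X^{2p}\ge\frac1{p+1}\binom{2p}p\Big(1-\frac1N\Big)^p.$$
The variables $\lambda_{\max}(X)$ and $-\lambda_{\min}(X)$ have the same law, and by (G1) they concentrate at scale $d^{-1/2}$. Taking $p$ large proves (5.1).

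Suppose $d\ge10^4\log N$. Then $q_N\to2$ by Theorem 1.2(3). The bound $\lambda_{\max}(X)\le2+o(1)$ in probability follows from (4.6) when $d\le(\log N)^4$. Otherwise it follows from (G1) and (G2) with $V=\mathbb C^N$. With (5.1), this proves $\lambda_{\max}(X)/q_N\to1$.

### 5.2. Gaussian Entries, Moderate Slopes

Suppose $d<10^4\log N$, and write $q=q_N$. Then
$$c\log N\le dq^2=O(\log N).\tag{5.2}$$
The lower bound follows from $\bar\mu(q)\le1/N$ and Theorem 1.2(1). The upper bound is clear if $q$ is bounded. If $q\to\infty$, it follows from $\bar\mu(q/2)>1/N$ and Theorem 1.2(2).

By (5.2) we may assume that $d\to\infty$ or $q\to\infty$. In either case $2\sigma\le(1+o(1))q$. We apply §3 with $\lambda\in[q/2,2q]$, so that $D\asymp\log N$ and $M=N^{o(1)}$. We take $\epsilon$ small enough that $e^{-D/\epsilon}\le N^{-2}$.

*Upper bound.* Let $\lambda=(1+2\epsilon)q$. By (1.1) and Hölder's inequality with $p=\lceil\log N\rceil$,
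$$\lim_{N'\to\infty}\Lambda_{N'}(q)=\int(x-q)_+^2\,d\mu\le4p\,\bar\mu(q)^{1-1/p}\le\frac{C\log N}N.$$
For generic $\theta$, Lemma 3.2 gives $\mathbb P(\|X_{V_\theta}\|>(1+\epsilon)q)\le D^{C_\epsilon}/N$. By (G1),
$$\mathbb P(\|X_{V_\theta}\|>\lambda)\le D^{C_\epsilon}N^{-1}e^{-\epsilon^2dq^2/8}.$$
For each of the at most $3M^4$ other frequencies, (3.4) and (G1) bound this probability by $e^{-\epsilon^2dq^2/8}$. Proposition 3.1 and (5.2) now yield
$$\mathbb E\mathcal N((1+3\epsilon)\lambda)\le D^{C_\epsilon}M^4e^{-\epsilon^2dq^2/8}+o(1)\to0.$$

*Lower bound.* If $q\to2$, use (5.1). Otherwise we may assume that $q$ stays away from 2. For small $\epsilon$ and large $N$, the level $\lambda=q/(1+4\epsilon)$ is then at least $2\sigma$. By the definition of $q$, we have $\bar\mu((1+3\epsilon)\lambda)>1/N$.

Apply Proposition 3.1 to the matrix $X'$ with the same $b,d$ and a size $N'$ that is very large in terms of $N$. It produces an $N'$-generic $\theta$ with
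$$\mathbb P(\|X'_{V_\theta}\|>\lambda)\ge\frac{c_\epsilon}{DN}.$$
By (G1),
$$\mathbb P\big(\|X'_{V_\theta}\|>(1-\epsilon)\lambda\big)\ge\min\Big(\frac12,\ \frac{c_\epsilon e^{\epsilon^2D/8}}{DN}\Big).$$
Now apply Lemma 3.2 with the roles of $N$ and $N'$ exchanged, and with $s=(1-2\epsilon)\lambda$. It shows that
$$\mathbb E\|(X-s)_+\|_2^2=N\Lambda_N(s)\to\infty.$$

The variable $\|(X-s)_+\|_2$ is the Hilbert–Schmidt distance from $X$ to the set $\{Y:Y\preceq sI\}$. Its variance is therefore at most $4/d$. So it is positive with probability tending to one, which means that $\lambda_{\max}(X)>s$.

Since $\epsilon$ is arbitrary, $\lambda_{\max}(X)/q_N\to1$ in probability.

### 5.3. General Entries

The diagonal of $A_N/\sqrt N$ tends to zero in norm, in probability. It remains to compare $X(a)$ with $X(\gamma)$.

For $d\le(\log N)^4$ we use Lindeberg's method, as in [C]. Let $s=(\log N)^2$ and $\varphi(z)=s^{-1}\log\operatorname{Tr}e^{sX(z)}$. This is within $1/\log N$ of $\lambda_{\max}(X(z))$. Duhamel's formula and Hölder's inequality give
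$$|\partial_t^k\operatorname{Tr}e^{sX}|\le(s\|B_t\|)^k\operatorname{Tr}e^{sX}.$$
Hence $|\partial_t^k\varphi|\le Cs^{k-1}N^{-k/2}$ for $1\le k\le3$. Replace the at most $2dN$ inputs one at a time. For any $\chi$ with three bounded derivatives, Taylor expansion gives
$$\big|\mathbb E\chi(\varphi(a)/q_N)-\mathbb E\chi(\varphi(\gamma)/q_N)\big|=O(ds^2N^{-1/2})\to0.$$

For $d>(\log N)^4$ we use the spectrum universality theorem of Brailovskaya and van Handel [BvH, §2.2.1]. It concerns a sum of independent centered Hermitian $N\times N$ matrices, each of norm at most $r$, and the Gaussian matrix with the same covariance. With $\sigma,v$ as in (G2), their spectra are within Hausdorff distance
$$C\big(v\,t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big)$$
except with probability $Ne^{-t}$.

Truncate the inputs at $N^{1/4}$, then recenter and rescale them. Since all moments are finite, the truncation changes no input with probability tending to one. The mean and variance change by less than any power of $1/N$. Now take $r=CN^{-1/4}$, $v=2/\sqrt d$ and $t=2\log N$. The distance tends to zero, which completes the proof of Theorem 1.1. ∎

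*Proof of Theorem 1.3.* In part 1 we have $q_N\to2$, as noted in §5.1.

Theorem 1.2(1) gives $q_N^2\ge(\log N)/(Cd)$. So $q_N\ge4$ when $d\le c\log N$ with $c$ small, which proves part 2.

In part 3 the same bound gives $q_N\to\infty$. Then $\bar\mu(q_N)\le1/N<\bar\mu(q_N-1)$, and Theorem 1.2(2) yields $dq_N^2\sim K(\rho)^2\log N$. In each case Theorem 1.1 finishes the proof. ∎

## 6. Future Work: The Critical Constant

The constants $c$ and $10^4$ in Theorem 1.3 do not match. Theorem 1.1 reduces the problem of closing the gap to a question about the limiting distributions alone. As $d\to\infty$ with $b/d\to\rho$, does $-d^{-1}\log\bar\mu(\lambda)$ converge for each $\lambda>2$?

If the limit is $I(\lambda)$, the transition occurs at $d=(\log N)/I(2+)$. Theorem 1.2 shows that $I(2+)$ would be finite and at least $10^{-4}$. We have not proved that the limit exists. We also do not know a closed form for $K(\rho)$ when $\rho\ne0$.
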